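# Sharp Learning and Regret Rates for Thompson Sampling in Parameterized Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a finite parameterized MDP, Thompson sampling is known to learn exponentially fast and to have average regret $O(T^{-1})$ when an informative state is visited often enough. We remove every informativeness assumption and determine the resulting rates. For the worst prior, the posterior error is either exponentially small or of exact order $t^{-1/d}$, where $d$ is a shortest-path length in the transition graph. Cumulative regret is governed by an index $\rho$ computed by linear programming. It is bounded if $\rho<1$, at most logarithmic if $\rho=1$, and of exact order $T^{1-1/\rho}$ if $\rho>1$. When optimal long-run behavior is unique, Thompson sampling has average regret $O(T^{-1})$ at every parameter if and only if some admissible policy does.

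## I. Introduction

In many queuing, inventory and pricing problems, the dynamics are known only up to a parameter that must be learned during operation. The resulting model is a parameterized MDP (PMDP). A basic difficulty, studied by Borkar and Varaiya [1], is that the policy which is optimal for one parameter may never generate data that distinguish it from another.

Thompson sampling [2], [3] addresses this difficulty by randomization. In each period it draws a parameter from the posterior and takes the action that is optimal for the draw. Russo et al. [3] point out that redrawing in every period can explore poorly when information lies several steps away. Most analyses for MDPs therefore hold the draw fixed over episodes. Examples are the high-probability logarithmic bound of Gopalan and Mannor [4] and the $\tilde O(\sqrt T)$ Bayesian bound of Ouyang et al. [5].

For the per-period algorithm, Kim [6] proved exponential learning and $O(T^{-1})$ average regret when every action is informative. The result nearest to ours is that of Gimelfarb and Kim [7]. They allow uninformative actions, but require one state at which each candidate optimal action distinguishes all parameters, together with a pathwise lower bound on the visits to that state. Kim's analysis has also been extended to continuous parameters [8] and, again under informativeness conditions, to discounted Borel models [9]. Bounded regret is known for certain structured bandits [10], [11], and logarithmic lower bounds for controlled Markov chains appear in [12]–[14].

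We keep the model and algorithm of [7] and discard both of its informativeness assumptions. We give a necessary and sufficient condition for exponential learning and, when the optimum is unique, for $O(T^{-1})$ average regret. We also determine the worst-prior learning and regret exponents of every PMDP in this class, including those with tied optima or unidentifiable parameters.

Section II fixes the model. Section III defines the quantities that govern the rates and states the results. Section IV contains the proofs, and Section V computes the rates in examples.

## II. Preliminaries

### A. Parameterized Markov Decision Process

The state space $\mathcal S$, action space $\mathcal A$ and parameter set $\Theta$ are finite, with $L=|\mathcal S|$ and $K=|\Theta|\ge2$. The initial state $s_0$ is fixed. When the pair $z=(s,a)$ is played under parameter $\theta$, the reward and next state have joint law $\nu_\theta(z)$, with finite mean reward $r_\theta(z)$ and transition law $p_\theta(\cdot|z)$. We also write $\nu_\theta(z)$ for the density with respect to a common dominating measure, and put $p_\theta h(z)=\sum_{s'}p_\theta(s'|z)h(s')$.

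As in [7], all divergences $\mathrm{KL}(\nu_\theta(z)\|\nu_\gamma(z))$ are finite. Hence the possible *successors* of a pair do not depend on the parameter.

**Assumption 1.** For each $\theta$, a deterministic stationary policy $\mu_\theta$ is fixed that is average-reward optimal from every initial state and has a single recurrent class $\mathcal S_\theta$.

This assumption is in force throughout. We need neither aperiodicity nor bounded likelihood ratios. Let $g_\theta$ be the optimal average reward, and let $\mathcal Z_\theta=\{(s,\mu_\theta(s)):s\in\mathcal S_\theta\}$. With $Z_t=(S_t,A_t)$, the regret of an admissible policy is
$$\mathrm{Reg}_\theta(T)=Tg_\theta-\mathbb E_\theta\sum_{t<T}r_\theta(Z_t).$$
Average regret $O(T^{-1})$ thus means that $\mathrm{Reg}_\theta$ is bounded.

The value $g_\theta$ is the maximum of $\sum_zx(z)r_\theta(z)$ over probability vectors $x$ satisfying
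$$\sum_ax(s,a)=\sum_zx(z)p_\theta(s|z),\qquad s\in\mathcal S; \tag{1}$$
see [15]. Call $z$ *$\theta$-costly* if every maximizer vanishes at $z$. The PMDP has *no ties* if the maximizer is unique for each $\theta$. In that case the $\theta$-costly pairs are exactly those outside $\mathcal Z_\theta$.

Every solvable linear program has a strictly complementary pair of primal and dual solutions [16]. So there is a function $h_\theta$ such that
$$\Delta_\theta(z):=g_\theta-r_\theta(z)+h_\theta(s)-p_\theta h_\theta(z)$$
is positive on $\theta$-costly pairs and zero elsewhere. Telescoping gives, uniformly over policies,
$$\mathrm{Reg}_\theta(T)=\mathbb E_\theta\sum_{t<T}\Delta_\theta(Z_t)+O(1). \tag{2}$$

### B. Thompson Sampling

Let $\mathcal H_t$ be the history up to and including $S_t$, and let $\pi_t$ be the posterior obtained from a prior $\pi_0$. In period $t$, Thompson sampling draws $\gamma_t\sim\pi_t$, plays $A_t=\mu_{\gamma_t}(S_t)$, and updates by Bayes' rule. We write $\mathbb P_\theta$ for its law under $\theta$, and $\mathbb P=\sum_\theta\pi_0(\theta)\mathbb P_\theta$. Its weighted posterior error and its Bayesian regret are
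$$e_t(\theta)=\pi_0(\theta)\,\mathbb E_\theta[1-\pi_t(\theta)],\qquad \mathrm{BR}(T)=\sum_\theta\pi_0(\theta)\mathrm{Reg}_\theta(T).$$

Positive constants $c,C$ depend only on the PMDP and the policies $\mu_\theta$, unless stated otherwise, and may change between occurrences. The symbol $\asymp$ denotes two-sided bounds up to constants. For rates in $t$ or $T$, these are required for large values.

By (2), $\mathrm{Reg}_\theta(T)\le(\mathrm{BR}(T)+C)/\pi_0(\theta)$. Our upper bounds therefore apply to each fixed parameter with positive prior mass. Priors may have zero coordinates. At a fixed horizon, $e_t(\theta)$ and $\mathrm{BR}(T)$ are continuous in $\pi_0$, so restricting to full support does not change their suprema.

## III. Thompson Sampling without Informativeness Assumptions

### A. The Depth of Information

A pair $z$ *separates* $\theta$ from $\gamma$ if $\nu_\theta(z)\ne\nu_\gamma(z)$. We measure how many unlikely draws are needed to reach such a pair.

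A *route* $w$ is a sequence $(s^0,\gamma^0),\dots,(s^j,\gamma^j)$ of distinct states with labels in $\Theta$, in which $s^{i+1}$ is a successor of $(s^i,\mu_{\gamma^i}(s^i))$. It *ends at* the pair $(s^j,\mu_{\gamma^j}(s^j))$. For $m\in\Theta$, it is an *$m$-route* if $s^0\in\mathcal S_m$. Its *count vector* $n(w)\in\mathbb N^{\Theta\setminus\{m\}}$ then records how often each label other than $m$ occurs. We write $|n|=\sum_\gamma n_\gamma$ and $\pi^n=\prod_\gamma\pi(\gamma)^{n_\gamma}$, with $0^0=1$.

**Definition 1.** For $G\subseteq\Theta\setminus\{m\}$, let $Q_m(G)$ consist of the count vectors of $m$-routes that have all labels in $G\cup\{m\}$ and end at a pair separating $m$ from some member of $G$. The *depth* of $G$ from $m$ is
$$d(m,G)=\min\{|q|:q\in Q_m(G)\},$$
with $\min\emptyset=\infty$. Put $d(m,\gamma)=d(m,\{\gamma\})$ and
$$d_\theta=\max_{\gamma\ne\theta}\max\{d(\theta,\gamma),d(\gamma,\theta)\}.$$

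Thus $d(\theta,\gamma)=0$ exactly when some pair in $\mathcal Z_\theta$ separates $\theta$ from $\gamma$. Regret depends on whether information is harder to reach than loss, which the next index measures.

**Definition 2.** Let $N_m$ consist of the vectors $n(w)+\mathbf e_\theta$, where $\theta\in\Theta$ and $w$ is an $m$-route ending at a $\theta$-costly pair. Here $\mathbf e_\theta$ is the unit vector at $\theta$, except that $\mathbf e_m=0$. For $n\in N_m$ with support $G$, set
$$\rho(m,n)=\max_{u\in\mathbb R_+^G,\ n\cdot u=1}\ \min_{q\in Q_m(G)}q\cdot u. \tag{3}$$
The *regret index* is $\rho=\max_m\max_{n\in N_m}\rho(m,n)$, or $0$ if every $N_m$ is empty.

An $m$-route labeled only by $m$ stays in $\mathcal Z_m$, so $0\notin N_m$. Problem (3) is a linear program with integer data, so $\rho$ is rational or infinite. Since $u_\gamma\le1$ in (3), we have $\rho\le\max_\theta d_\theta$.

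The assumptions of [7] force all depths to vanish. Their visit condition, applied to $\mu_\theta$, places the special state $s^*$ in $\mathcal S_\theta$. Their informativeness condition says that $(s^*,\mu_\theta(s^*))$ separates all parameters. None of the following examples meets those assumptions.

**Example 1 (Supplier Selection).** There is one state, and $\mathcal A=\Theta=\{1,\dots,K\}$ with $K\ge3$. Supplier $a$ yields reward $\mathcal N(\mathbf 1\{a=\theta\},1)$. No action distinguishes all parameters. However, action $\theta$ separates $\theta$ from every alternative, so all depths are zero.

**Example 2 (Admission Control).** Take the admission model of [7] with a known arrival probability and an unknown service probability in $\{\beta_0,\beta_1\}\subset(0,1)$. Suppose $\mu_{\beta_0}$ never admits, while $\mu_{\beta_1}$ admits to an empty system. An empty, closed server reveals nothing, and one admission suffices to observe service. Hence $d(\beta_0,\beta_1)=1$ and $d(\beta_1,\beta_0)=0$.

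**Example 3 (Multistage Project).** The states are $0,\dots,k-1$. The action "stop" returns to $0$ and pays nothing. The action "continue" advances one state, except that in state $k-1$ it returns to $0$ and pays $\mathcal N(\theta,1)$. Continuing from state $j-1$ costs $1$, where $1\le j<k$, and all other moves are free. Let $\Theta=\{0,v\}$ with $v\ge1$, let $\mu_0$ always stop, and let $\mu_v$ always continue. Then $d(0,v)=k$ and $d(v,0)=0$.

### B. Sharp Convergence Rates

For a belief $\pi$, the *frozen policy* draws a label from $\pi$ in every period and never updates. It is unichain under each $\theta$, because $\mathcal S_m$ is accessible from every state whenever $\pi(m)>0$. Let $g_\theta^\pi$ be its average reward, and define
$$\ell(\pi)=\sum_\theta\pi(\theta)(g_\theta-g_\theta^\pi)\ge0.$$
The first result reduces regret to this static loss.

**Proposition 1.** For all priors and all $T$,
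$$\Big|\mathrm{BR}(T)-\sum_{t<T}\mathbb E\,\ell(\pi_t)\Big|\le C.$$

Depth determines the learning rate. We use the convention $1/\infty=0$.

**Theorem 2.** Fix $\theta\in\Theta$.

(a) If $d_\theta=0$, then $e_t(\theta)\le Ce^{-ct}$ for all priors and all $t$.

(b) If $1\le d_\theta\le\infty$, then $\sup_{\pi_0}e_t(\theta)\asymp t^{-1/d_\theta}$. A prior independent of $t$ attains this order.

(c) Fix a prior with $\pi_0(\theta)>0$, and suppose that $B=\{\gamma\ne\theta:\pi_0(\gamma)>0,\ d(\theta,\gamma)\ge1\}$ is nonempty. Then $d(\theta,B)\ge1$, and for some $c(\pi_0)>0$,
$$\mathbb E_\theta[\pi_t(B)]\ge c(\pi_0)\,t^{-1/d(\theta,B)},\qquad t\ge1.$$

In particular, for any full-support prior, learning is exponential at every parameter **if and only if** all depths are zero. Otherwise some parameter has error at least of order $1/t$.

**Theorem 3.** For every PMDP satisfying Assumption 1,
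$$\sup_{\pi_0}\mathrm{BR}(T)\ \begin{cases}=O(1),&\rho<1,\\ =O(\log T),&\rho=1,\\ \asymp T^{1-1/\rho},&1<\rho\le\infty.\end{cases}$$

Both main theorems of [7] follow from the zero-depth case of Theorems 2 and 3. Without ties, the index simplifies and the boundary case is also sharp.

**Theorem 4.** Suppose there are no ties. Then, with $\max\emptyset=0$,
$$\rho=\max\{d(\theta,\gamma):\mathcal Z_\theta\ne\mathcal Z_\gamma\}\in\{0,1,\dots,L\}. \tag{4}$$

(a) For any full-support prior, the following are equivalent:

- Thompson sampling has bounded regret at every parameter.
- Some admissible policy has regret $o(\log T)$ at every parameter.
- $\rho=0$.

(b) If $\rho=1$, then $\mathrm{BR}(T)\asymp\log T$ for every full-support prior, with constants depending on the prior. No admissible policy has Bayesian regret of smaller order.

(c) If $\rho\ge2$, then $\mathrm{BR}(T)\asymp T^{1-1/\rho}$ for some prior independent of $T$. If $K=2$, this holds for every full-support prior, with constants depending on the prior.

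## IV. Proofs of Theoretical Results

The proofs adapt three classical tools: Hellinger-type supermartingales, as used for Bayesian consistency in [17]; estimates of stationary laws by path weights, in the spirit of [18]; and Poisson equations with a slowly varying parameter [19].

### A. Auxiliary Results

Consider a labeled walk that obeys the successor rule but may repeat states. If $s^i=s^{i'}$ with $i<i'$, delete entries $i,\dots,i'-1$. Repeating this *loop erasure* produces a route with the same initial state and final entry, and no label count increases.

Call a period *mild* if its one-step likelihood ratios between all members of $\Theta$ lie in $[1/M,M]$. By mutual absolute continuity we can fix $M\ge1$ and $\kappa\in(0,1]$ with the following property. Under every parameter and at every pair, each successor is reached in a mild period with probability at least $\kappa$.

Put $\Lambda=M^L$. During at most $L$ mild periods, every posterior coordinate, and every ratio of two positive coordinates, changes by a factor in $[1/\Lambda,\Lambda]$.

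**Lemma 5.** Let $w$ be an $m$-route and $\sigma$ a stopping time. On $\{\sigma<\infty\}$ there is a time $t\in[\sigma,\sigma+L-1]$, determined by $\mathcal H_\sigma$, with the following property. Under every parameter, with conditional probability at least $c\,\pi_\sigma(m)^L\pi_\sigma^{n(w)}$, the periods $\sigma,\dots,t$ are mild and $Z_t$ is the final pair of $w$.

*Proof.* The initial state of $w$ is accessible from $S_\sigma$ under $\mu_m$. Prepend such a path to $w$ and erase loops. The resulting route has at most $L$ entries and uses each label other than $m$ no more often than $w$ does. Suppose it has been followed in mild periods up to an entry with label $\gamma$. Then that entry is also followed in a mild period with probability at least $\kappa\pi_\sigma(\gamma)/\Lambda$. Multiply these bounds. ∎

We use two kinds of potential, each associated with a set $J\subseteq\Theta$:

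1. Under $\mathbb P$: $U_t=\prod_{\gamma\in J}\pi_t(\gamma)^{\beta_\gamma}$, for fixed $\beta_\gamma>0$ summing to one.
2. Under $\mathbb P_\theta$, with $\pi_0(\theta)>0$: $U_t=\sqrt{\pi_t(\gamma)/\pi_t(\theta)}$ and $J=\{\theta,\gamma\}$.

Only finitely many weight vectors $\beta$ will be used.

**Lemma 6.** Let $I_t$ indicate that $Z_t$ separates two members of $J$. For either potential, and under any admissible policy,
$$\mathbb E[U_{t+1}\mid\mathcal H_t,A_t]\le(1-cI_t)U_t. \tag{5}$$
If an $m$-route $w$ ends at a pair separating two members of $J$, then under Thompson sampling
$$\mathbb E[U_{t+L}\mid\mathcal H_t]\le\big(1-c\,\pi_t(m)^L\pi_t^{n(w)}\big)U_t. \tag{6}$$

*Proof.* By Bayes' rule, the left side of (5) equals $U_t\int\prod_{\gamma\in J}\nu_\gamma(Z_t)^{\beta_\gamma}$, where both weights are $1/2$ for the second potential. By the weighted AM–GM inequality, the integral is at most one, with equality only if the laws coincide. There are finitely many pairs, so (5) follows.

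Summing (5) gives
$$U_t-\mathbb E[U_{t+L}\mid\mathcal H_t]\ge c\,\mathbb E\Big[\sum_{i=t}^{t+L-1}I_iU_i\,\Big|\,\mathcal H_t\Big].$$
On the event in Lemma 5, the sum is at least $U_t/\Lambda$. This proves (6). ∎

**Lemma 7.** Let $U_t\ge0$ be a supermartingale for a filtration $\mathcal G_t$, and let $E_t\in\mathcal G_t$. Suppose that on $E_t$,
$$\eta\le U_t\le D\eta,\qquad \mathbb E[U_{t+l}\mid\mathcal G_t]\le(1-\alpha)U_t,$$
where $\eta,\alpha>0$ and $l\ge1$. Then $\sum_t\mathbb P(E_t)\le lD/\alpha$.

*Proof.* The function $\psi(u)=\min\{u,D\eta\}$ is concave and nondecreasing. Jensen's inequality gives $\psi(U_t)-\mathbb E[\psi(U_{t+l})\mid\mathcal G_t]\ge\alpha\eta\mathbf 1_{E_t}$. After taking expectations, the left sides telescope to at most $lD\eta$. ∎

Call $m$ *heavy* for $\pi$ if $\pi(m)\ge1/(K\Lambda)$. Let $x_\theta^\pi$ be the stationary law on pairs of the frozen policy under $\theta$.

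**Lemma 8.** Let $m$ be heavy for $\pi$. Under every $\theta$, each state in $\mathcal S_m$ has stationary probability at least $c$. Moreover, uniformly in $\pi$ and with $\max\emptyset=0$,
$$x_\theta^\pi(z)\asymp\max\{\pi^{n(w)}:w\text{ is an }m\text{-route ending at }z\}, \tag{7}$$
$$\ell(\pi)\asymp\max_{n\in N_m}\pi^n. \tag{8}$$

*Proof.* Fix $s\in\mathcal S_m$. From any state, repeated draws of $m$ lead to $s$ within $L$ steps with probability at least $c$. All expected hitting and return times of $s$ are therefore at most $C$, which gives the first claim. Following a route from stationarity gives the lower bound in (7).

For the upper bound, $x_\theta^\pi(z)$ is at most the expected number of plays of $z$ in one excursion from $s$. By loop erasure, each such play is the last entry of an $m$-route whose labels were drawn at increasing times of the excursion.

From any point of the excursion, the expected number of remaining draws of $\gamma$ is $\pi(\gamma)$ times the expected remaining length, so it is at most $C\pi(\gamma)$. By the Markov property and induction, the expected number of increasing time sequences carrying prescribed labels $\gamma^0,\dots,\gamma^j$ is at most $\prod_iC\pi(\gamma^i)$. Summing over the finitely many routes proves (7).

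Finally, stationarity gives $\ell(\pi)=\sum_{\theta,z}\pi(\theta)x_\theta^\pi(z)\Delta_\theta(z)$. Substituting (7) yields (8). ∎

**Lemma 9.** There is $c_0\in(0,1]$ with the following property. Suppose the prior is supported on $G\cup\{m\}$, and at a stopping time $\sigma$,
$$\pi_\sigma(m)\ge1/K,\qquad \pi_\sigma^q\le c_0/T\quad\text{for all }q\in Q_m(G).$$
Then under every parameter, with conditional probability at least $c$, we have $\pi_\sigma/\Lambda\le\pi_t\le\Lambda\pi_\sigma$ coordinatewise for all $t\in[\sigma,\sigma+T]$.

*Proof.* Apply Lemma 5 to a one-entry $m$-route with label $m$. With probability at least $c$, the process is in $\mathcal S_m$ after at most $L$ mild periods. The posterior $\pi'$ at that time is within a factor $\Lambda$ of $\pi_\sigma$, so $m$ is heavy for $\pi'$.

The posterior now equals $\pi'$ until a pair separating $m$ from a member of $G$ is played. Up to and including that play, the process follows the frozen policy for $\pi'$. Its starting state has stationary probability at least $c$, so the law of the frozen chain at every time is at most $C$ times the stationary law.

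By (7) and a union bound, such a pair is played within $T$ periods with probability at most $CT\max_{q\in Q_m(G)}\pi_\sigma^q\le Cc_0$. Choose $c_0$ so that this is at most $1/2$. ∎

### B. Proof of Proposition 1

We first show that the posterior path has bounded expected length. By Bayes' rule,
$$\begin{aligned}\mathbb E\big[|\pi_{t+1}(\theta)-\pi_t(\theta)|\,\big|\,\mathcal H_t,A_t\big]&=\pi_t(\theta)\int\Big|\nu_\theta(Z_t)-\sum_\gamma\pi_t(\gamma)\nu_\gamma(Z_t)\Big|\\&\le2\sum_{\gamma\ne\theta}\sqrt{\pi_t(\theta)\pi_t(\gamma)}\;\mathbf 1\{Z_t\text{ separates }\theta\text{ from }\gamma\}.\end{aligned}$$
Summing (5) over time for each potential $\sqrt{\pi_t(\theta)\pi_t(\gamma)}$ gives
$$\sum_{t\ge0}\mathbb E\|\pi_{t+1}-\pi_t\|_1\le C. \tag{9}$$

Let $P_\theta^\pi$ and $r_\theta^\pi$ be the transition matrix and reward vector of the frozen policy. Since that policy is unichain, the square linear system
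$$g\mathbf 1+v=r_\theta^\pi+P_\theta^\pi v,\qquad v(s_0)=0,$$
has a unique solution $(g_\theta^\pi,v_\theta^\pi)$ [15]. Its coefficients are affine in $\pi$, and its determinant does not vanish on the compact simplex. By Cramer's rule, $v_\theta^\pi$ is bounded and Lipschitz in $\pi$.

Given $\mathcal H_t$, Thompson sampling acts for one period as the frozen policy for $\pi_t$. Hence
$$\mathbb E_\theta[g_\theta-r_\theta(Z_t)]=\mathbb E_\theta\big[g_\theta-g_\theta^{\pi_t}+v_\theta^{\pi_t}(S_{t+1})-v_\theta^{\pi_t}(S_t)\big].$$
Sum over $t<T$ and average over the prior. The terms in $v$ telescope up to an error bounded by a constant multiple of (9). The remaining terms equal $\sum_{t<T}\mathbb E\ell(\pi_t)$, because $\pi_t$ is the conditional law of the true parameter. ∎

### C. Proof of Theorem 2

*Upper bounds.* The case $d_\theta=\infty$ is trivial, so let $d=d_\theta<\infty$. Define
$$W_t=\sum_{\gamma\ne\theta}\sqrt{\pi_t(\theta)\pi_t(\gamma)}.$$
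We have $e_t(\theta)=\mathbb E[\pi_t(\theta)(1-\pi_t(\theta))]$. Thus $e_t(\theta)\le\min\{\mathbb EW_t,\mathbb EW_t^2\}$. Also, $e_t(\theta)$ is nonincreasing in $t$, because $\pi_t(\theta)$ is a $\mathbb P$-martingale and $u(1-u)$ is concave.

Let $\gamma$ maximize $\pi_t$ over $\Theta\setminus\{\theta\}$. One of $\theta,\gamma$ is a mode of $\pi_t$. Call it $m$, and call the other $m'$. The corresponding term $U_t$ of $W_t$ satisfies $U_t\ge W_t/K$ and $\pi_t(m')\ge U_t^2$. Apply (6) to this term, using a route that attains $d(m,m')\le d$. The other terms are supermartingales, so
$$\mathbb E[W_{t+L}\mid\mathcal H_t]\le W_t-cW_t^{1+2d}. \tag{10}$$
For $d=0$, iteration proves (a).

For $d\ge1$, put $a_j=\mathbb EW_{jL}$. Jensen's inequality gives $a_{j+1}\le a_j(1-ca_j^{2d})$. While the terms are positive, this implies $a_{j+1}^{-2d}\ge a_j^{-2d}+c$. Hence $a_j\le Cj^{-1/(2d)}$.

Summing (10) over the blocks $j,\dots,2j-1$ produces an index $i$ in that range with
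$$\mathbb EW_{iL}^{1+2d}\le Ca_j/j\le Cj^{-(1+2d)/(2d)}.$$
Since $1+2d\ge2$,
$$e_{2jL}(\theta)\le e_{iL}(\theta)\le\big(\mathbb EW_{iL}^{1+2d}\big)^{2/(1+2d)}\le Cj^{-1/d}.$$
Monotonicity gives the upper bound in (b).

*Part (c).* In this part, constants may depend on the prior. Put $k=d(\theta,B)$ and $\Gamma=B\cup\{\theta\}$. No pair in $\mathcal Z_\theta$ separates $\theta$ from a member of $B$, so $k\ge1$.

*Step 1: priors supported on $\Gamma$.* Let $X_i^\gamma=\log(\pi_i(\theta)/\pi_i(\gamma))$ and $X_i=\min_{\gamma\in B}X_i^\gamma$. Fix $y_0>\max\{X_0,\log(1/c_0)\}$. For a given $t\ge1$, set
$$y=y_0+\frac{\log t}{k},\qquad \sigma=\inf\{i:X_i\ge y\}\ge1.$$

We bound the overshoot at $\sigma$. Apply Lemma 7 to $e^{-X_i^\gamma/2}$ under $\mathbb P_\theta$, using (5), $l=1$, and the filtration generated by $(\mathcal H_i,A_i)$. It shows that the expected number of periods in which $X_i^\gamma$ lies in a given unit interval and $Z_i$ separates $\theta$ from $\gamma$ is at most $C$.

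If $\sigma<\infty$ and $X_\sigma>y+b$, then some $X^\gamma$ jumps from below $y$ to above $y+b$ in one period. Split according to the interval $[y-j-1,y-j)$ from which it jumps. With $\xi_{\gamma,z}=\log(\nu_\theta(z)/\nu_\gamma(z))$ evaluated at an observation from $\nu_\theta(z)$,
$$\mathbb P_\theta(\sigma<\infty,\ X_\sigma>y+b)\le C\sum_{\gamma\in B}\sum_z\sum_{j\ge0}\mathbb P_\theta(\xi_{\gamma,z}>b+j).$$
Each $\xi_{\gamma,z}$ is integrable because the KL divergences are finite. We can therefore fix $b>0$, independent of $t$, so that the right side is at most $1/2$.

With probability at least $1/2$, then, either $\sigma>t$, or $\sigma\le t$ and $X_\sigma\le y+b$. In the first case $X_t<y$. In the second case, $\theta$ is a mode of $\pi_\sigma$, and $\pi_\sigma^q\le e^{-ky}\le c_0/t$ for every $q\in Q_\theta(B)$. (This set is empty if $k=\infty$.) Lemma 9 with $T=t$ then gives $X_t\le y+b+2\log\Lambda$ with conditional probability at least $c$.

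Since $\pi_t(B)\ge1/(1+e^{X_t})$, there are $c_1,c_2>0$ such that
$$\mathbb P_\theta\big(\pi_t(B)\ge c_1t^{-1/k}\big)\ge c_2,\qquad t\ge1. \tag{11}$$

*Step 2: general priors.* Let $\tilde{\mathbb P}$ be the law under $\theta$ of Thompson sampling with prior $\pi_0(\cdot|\Gamma)$. Along its histories, continue to write $\pi_i$ for the posterior computed from the original prior. This sampler draws from $\pi_i(\cdot|\Gamma)$.

Restrict the original algorithm to the event that its first $t$ draws lie in $\Gamma$. This gives
$$\mathbb E_\theta[\pi_t(B)]\ge\tilde{\mathbb E}\Big[\pi_t(B)\prod_{i<t}\pi_i(\Gamma)\Big]\ge\tilde{\mathbb E}[\zeta\,\pi_t(B|\Gamma)],\qquad \zeta:=\prod_{i\ge0}\pi_i(\Gamma). \tag{12}$$

We claim that $\zeta>0$ almost surely. Let $\lambda\notin\Gamma$ have positive prior mass, so that $d(\theta,\lambda)=0$. Put $U_i=\sqrt{\pi_i(\lambda)/\pi_i(\theta)}$. Inequality (5) holds under any policy, and mildness controls the likelihood ratios of all parameters. The proof of (6), with Lemma 5 applied to the restricted sampler, therefore gives
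$$\tilde{\mathbb E}[U_{i+L}\mid\mathcal H_i]\le\big(1-c\,\pi_i(\theta|\Gamma)^L\big)U_i.$$
Hence $\sum_i\pi_i(\theta|\Gamma)^LU_i<\infty$ almost surely. The process $1/\pi_i(\theta|\Gamma)$ is a nonnegative $\tilde{\mathbb P}$-martingale, so its paths are bounded. It follows that $\sum_iU_i<\infty$.

As $\pi_i(\lambda)\le U_i$, we obtain $\sum_i(1-\pi_i(\Gamma))<\infty$. Every factor of $\zeta$ is positive, so the claim holds.

Choose $\epsilon>0$ with $\tilde{\mathbb P}(\zeta<\epsilon)\le c_2/2$. By (11) for the restricted sampler, the right side of (12) is at least $\epsilon c_1c_2t^{-1/k}/2$. This proves (c).

*Lower bound in (b).* Take $\gamma$ attaining $d_\theta$ and the uniform prior on $\{\theta,\gamma\}$. Then $e_t(\theta)=\mathbb E[\pi_t(\theta)\pi_t(\gamma)]=e_t(\gamma)$. Apply (c) at $\theta$ if $d(\theta,\gamma)=d_\theta$, and at $\gamma$ otherwise. ∎

### D. Proof of Theorem 3

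*Upper bounds.* Regret is always $O(T)$, so assume $\rho<\infty$. By Proposition 1 and (8),
$$\mathrm{BR}(T)\le C+C\sum_m\sum_{n\in N_m}\sum_{t<T}\mathbb E\big[\pi_t^n\,\mathbf 1\{\pi_t(m)\ge1/K\}\big]. \tag{13}$$
Fix $m$ and $n\in N_m$, and let $G$ be the support of $n$. For $j\ge0$ define
$$E_t^j=\{\pi_t(m)\ge1/K,\ \ 2^{-j-1}<\pi_t^n\le2^{-j}\}.$$
On this event $0<\pi_t^n<1$, and $u_\gamma=\log\pi_t(\gamma)/\log\pi_t^n$ is feasible in (3). Some $q\in Q_m(G)$ therefore has $q\cdot u\le\rho$, and
$$\pi_t^q=(\pi_t^n)^{q\cdot u}\ge2^{-(j+1)\rho}.$$

Now use the potential of the first kind
$$U_t=\big(\pi_t(m)\,\pi_t^n\big)^{1/(1+|n|)},\qquad J=G\cup\{m\}.$$
On $E_t^j$, inequality (6) gives $\mathbb E[U_{t+L}\mid\mathcal H_t]\le(1-c2^{-j\rho})U_t$. On the same event, $U_t$ lies in an interval that is independent of $t$ and whose endpoints have ratio at most $2K$. Lemma 7 yields $\sum_t\mathbb P(E_t^j)\le C2^{j\rho}$.

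Substituting into (13),
$$\mathrm{BR}(T)\le C+C\sum_{j\ge0}2^{-j}\min\{T,2^{j\rho}\}.$$
The series is bounded if $\rho<1$. Otherwise, splitting it where $2^{j\rho}$ crosses $T$ gives $O(\log T)$ for $\rho=1$ and $O(T^{1-1/\rho})$ for $\rho>1$.

*Lower bound.* Let $\rho>1$. Choose $m$, $n$ and $u$ attaining $\rho$ in (3), and let $G$ be the support of $n$. If $\rho=\infty$, then $Q_m(G)$ is empty and any feasible $u$ will do.

Put $\epsilon=(c_0/T)^{1/\rho}$. Give prior mass $\epsilon^{u_\gamma}/K$ to each $\gamma\in G$, and the remaining mass to $m$. Then
$$\pi_0(m)\ge1/K,\qquad \pi_0^n=K^{-|n|}\epsilon,\qquad \pi_0^q\le\epsilon^{q\cdot u}\le c_0/T\quad(q\in Q_m(G)).$$
By Lemma 9, with probability at least $c$, the posterior stays within a factor $\Lambda$ of $\pi_0$ through period $T$. On that event $m$ remains heavy, and (8) gives $\ell(\pi_t)\ge c\epsilon$ for all $t<T$. Since $\ell\ge0$, Proposition 1 gives
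$$\mathrm{BR}(T)\ge cT\epsilon-C\ge cT^{1-1/\rho}-C.\qquad ∎$$

### E. Proof of Theorem 4

Say that $\theta$ and $\gamma$ *conflict* if $\mathcal Z_\theta\ne\mathcal Z_\gamma$. We use two facts about conflicting parameters.

(F1) $\mathcal Z_\theta\not\subseteq\mathcal Z_\gamma$. Otherwise $\mathcal S_\theta$ would be a closed subset of the irreducible class $\mathcal S_\gamma$ under $\mu_\gamma$, which forces $\mathcal Z_\theta=\mathcal Z_\gamma$.

(F2) If no pair in $\mathcal Z_\theta$ separates them, then $g_\gamma>g_\theta$. Indeed, the stationary law of $\mu_\theta$ under $\theta$ then satisfies (1) for $\gamma$ and has value $g_\theta$ there. It differs from the unique maximizer for $\gamma$.

*Proof of (4).* Let $m$ and $\gamma$ conflict. Every pair in $\mathcal Z_m\cup\mathcal Z_\gamma$ ends an $m$-route with labels in $\{m,\gamma\}$. If $d(m,\gamma)=\infty$, then (F2) would give both $g_\gamma>g_m$ and $g_m>g_\gamma$. Hence $d(m,\gamma)\le L$.

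By (F1), some pair in $\mathcal Z_m$ is $\gamma$-costly. Thus $\mathbf e_\gamma\in N_m$, and $\rho\ge\rho(m,\mathbf e_\gamma)=d(m,\gamma)$.

Conversely, let $n=n(w)+\mathbf e_\theta\in N_m$ have support $G$. If no member of $G$ conflicted with $m$, then $w$ would end in $\mathcal Z_m=\mathcal Z_\theta$, which contains no $\theta$-costly pair. So some $\gamma\in G$ conflicts with $m$. Since $d(m,\gamma)\mathbf e_\gamma\in Q_m(G)$ and $u_\gamma\le1$ in (3), we have $\rho(m,n)\le d(m,\gamma)$. This proves (4).

*A lower bound for all policies.* We show that if $\rho\ge1$, then every admissible policy satisfies
$$\max_\theta\mathrm{Reg}_\theta(T)\ge c\log T-C. \tag{14}$$
This is a change-of-measure argument of the type used in [12]–[14], included so that it covers our hypotheses.

Choose conflicting $\theta,\gamma$ with $d(\theta,\gamma)\ge1$. By (F2), $g_\gamma>g_\theta$. We may assume that both regrets are at most $\sqrt T$. Let $Y$ count the periods $t<T$ with $Z_t\notin\mathcal Z_\theta$. By (2),
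$$c\,\mathbb E_\theta Y\le\mathrm{Reg}_\theta(T)+C\le C\sqrt T. \tag{15}$$

Put $f=h_\gamma-h_\theta$. On $\mathcal Z_\theta$ the two models agree and $\Delta_\theta=0$, so $\Delta_\gamma(z)=g_\gamma-g_\theta+f(s)-p_\gamma f(z)$ there. Therefore
$$\sum_{t<T}\Delta_\gamma(Z_t)\ge(g_\gamma-g_\theta)T-CY-C-|M_T|,$$
where $M_T=\sum_{t<T}\big(f(S_{t+1})-p_\gamma f(Z_t)\big)$. This is a $\mathbb P_\gamma$-martingale with bounded increments, so $\mathbb E_\gamma|M_T|\le C\sqrt T$.

Let $F=\{Y\le\delta T\}$ for a sufficiently small constant $\delta>0$. Integrating the last display over $F$, and using $\Delta_\gamma\ge0$ and (2), gives $\mathbb P_\gamma(F)\le C/\sqrt T$. Markov's inequality and (15) give $\mathbb P_\theta(F^c)\le C/\sqrt T$.

By the chain rule, the KL divergence between the laws of $\mathcal H_T$ under $\theta$ and $\gamma$ is at most $C\,\mathbb E_\theta Y$. The Bretagnolle–Huber inequality [20, Theorem 14.2] states that $P(F^c)+P'(F)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for any probability measures $P,P'$. Hence $\mathbb E_\theta Y\ge c\log T-C$, and (15) proves (14).

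*Parts (a) and (b).* These follow from Theorem 3, inequality (14), and the bound $\mathrm{Reg}_\theta\ge-C$ given by (2).

*Part (c).* Take conflicting $\theta,\gamma$ with $d(\theta,\gamma)=\rho$, and any prior with support $\{\theta,\gamma\}$. We have shown that $\mathbf e_\gamma\in N_\theta$ and $\mathbf e_\theta\in N_\gamma$. Whichever parameter is the mode, (8) gives $\ell(\pi_t)\ge c\,\pi_t(\theta)\pi_t(\gamma)$. By Theorem 2(c),
$$\mathbb E\ell(\pi_t)\ge c\,\pi_0(\theta)\,\mathbb E_\theta[\pi_t(\gamma)]\ge c(\pi_0)\,t^{-1/\rho}.$$
Sum over $t$ and apply Proposition 1. Theorem 3 gives the matching upper bound. ∎

## V. Worked Examples

In Example 1, learning is exponential and average regret is $O(T^{-1})$, although no action is informative in the sense of [7].

In Example 2, the posterior error has order $1/t$ under every full-support prior, and regret is $O(\log T)$. Related distinctions between bounded and unbounded regret have been found for algorithms designed specifically for admission control [21], [22].

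In Example 3, the extreme points of (1) correspond to the simple cycles through state $0$. For $j=1$ and $v=2$ there are no ties, and $\rho=k=L$. Every full-support prior then gives Bayesian regret of order $T^{1-1/L}$, so the largest index allowed by (4) occurs.

For $v=1$, completing the project ties with stopping when $\theta=1$. The smallest member of $N_0$ is $j$, the number of draws needed to pay the fee, and $Q_0(\{1\})=\{k\}$. Hence $\rho=k/j$, and the worst-prior regret has order $T^{1-j/k}$. **Every rational exponent in $(0,1)$ therefore occurs.**

Finally, the supremum over priors in Theorem 2(b) cannot be omitted when $K\ge3$. Take Example 3 with $j=1$ and $\Theta=\{0,1,2\}$. Add an action "test" that returns to $0$ and pays $(V-\frac12)/(2k)$, where $V\sim\mathcal N(\theta,1)$. Always stopping, always testing and always continuing are optimal for $0$, $1$ and $2$, respectively. Thus $d(0,2)=k$, $d(0,1)=1$ and $d(1,0)=d(2,0)=0$.

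Under the uniform prior, the Gaussian likelihood gives $\pi_t(0)\pi_t(2)\le\pi_t(1)^2$. Whenever $0$ is a mode, we therefore have $\pi_t(2)\le\pi_t(1)$. The derivation of (10) for $\theta=0$ then uses only depths at most one. So $e_t(0)=O(1/t)$ for this prior, although $d_0=k$.

## VI. Conclusion

For finite PMDPs, the worst-prior learning and regret exponents of per-period Thompson sampling are determined by routes to separating and costly pairs. The guarantees of [7] belong to the case in which all depths vanish, and that condition is necessary for exponential learning at every parameter. Without ties, Thompson sampling attains $O(T^{-1})$ average regret whenever any policy can.

Two questions are left open. When ties are present and $\rho=1$, we prove only the logarithmic upper bound. For a particular prior on three or more parameters, the upper and lower bounds of Theorem 2 need not meet.
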